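# Exact topology-independent tuning of a twisting consensus protocol for diffusion PDEs with Lipschitz boundary disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of boundary-controlled heat equations is considered, subject to matched disturbances with Lipschitz constant $\Pi$. The sliding-mode protocol of Pilloni, Pisano, Orlov and Usai synchronizes it over every connected undirected graph when its linear gains are positive and its relay gains satisfy $b>\Pi$ and $a>b+\Pi$. It is shown that, for Lipschitz disturbances, the only topology-independent improvement of these two inequalities is to allow equality. If $b<\Pi$, then however large the other gains are, an admissible disturbance sustains a periodic unsynchronized solution on every sufficiently large square grid and on almost all trees. The obstruction is collective: on a fixed graph, with fixed positive linear gains, no such solution exists once $a$ is large. The disturbances constructed are not shown to be twice differentiable. They can be taken smooth if the relays have an arbitrarily thin uncertainty band.

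**Index Terms:** Synchronization, Heat equation, Boundary control, Sliding-mode control, Fundamental limitations.

## I. Introduction

An agent in a large network rarely knows the size or shape of that network. Tuning rules that do not depend on the communication graph are therefore valuable, and it is natural to ask what they must cost.

For distributed parameter agents, such a rule was given by Pilloni, Pisano, Orlov and Usai [1], building on the single-process design of [2]. Their agents are heat equations with Neumann actuation and matched disturbances whose rate is bounded by $\Pi$. The derivative of each control combines linear terms with the twisting algorithm [3]. One relay, of gain $a$, acts on the local boundary disagreement. A second, of gain $b$, acts on its time derivative. With positive linear gains, synchronization holds over every connected undirected graph if
$$b>\Pi,\qquad a>b+\Pi. \tag{1}$$

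Later work has treated leader-following for diffusion and wave agents [4], [5], cooperative output regulation [6], and observer-based disturbance rejection [7]. These contributions give sufficient conditions. In finite dimensions, [8] certifies the exact disturbance margin of a given twisting controller, and [9] designs high-order sliding-mode gains for a given graph. We know of no earlier result on the necessity of (1) for diffusion agents.

The inequality $b>\Pi$ is the costly one, since for $b=0$ the protocol can be integrated and needs no derivative measurement. For a double integrator its necessity is easy to understand, as the plant dissipates nothing. A heat process preceded by an integrator is different. At high frequency it behaves as an integrator of order $3/2$, with a phase lag of only $135^\circ$. One may thus expect its own dissipation, together with a large $a$, to replace the second relay.

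The present work shows that this expectation is false in networks. There are two contributions.

First, for Lipschitz disturbances and positive linear gains, all solutions synchronize on all connected undirected graphs **if and only if** $b\ge\Pi$ and $a\ge b+\Pi$. The main part is the construction, for $b<\Pi$ and arbitrary values of the other gains, of periodic unsynchronized solutions on large grids and trees. The disturbances of [1] are additionally of class $C^2$, and Remark 1 explains what is and is not proved for that class.

Second, on a fixed graph such periodic solutions disappear when $a$ is large, even for $b=0$. Hence no family of graphs of bounded size could supply these counterexamples.

The closest phenomenon in the literature is the scale fragility of linear high-order consensus [10], where an eigenvalue becomes unstable as the graph grows. Oscillations of single fractional-order relay loops are studied in [11]. The mechanism used here is nonlinear and involves many time scales. It combines pulse amplification along a chain, a form of string instability [12], with an iteration in the spirit of convex integration [13].

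Section II collects the tools. Section III constructs oscillations for the high-frequency model, and Section IV transfers them to heat processes. Conclusions are drawn in Section V.

## II. Mathematical Preliminaries and Notations

### A. Useful definitions and properties

The symbol $\operatorname{sgn}$ denotes the single-valued sign, with $\operatorname{sgn}0=0$. The multi-valued $\operatorname{sign}$ has $\operatorname{sign}0=[-1,1]$, and $\operatorname{Sign}$ is its componentwise version. We write $r_+=\max(r,0)$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the essential supremum over time and components. Relations between measurable functions hold almost everywhere.

The derivative and the integral of order $3/2$ are
$$Df(t)=c_0\int_0^\infty\frac{f(t-s)-f(t)+s\dot f(t)}{s^{5/2}}\,ds,\qquad Ig(t)=\frac2{\sqrt\pi}\int_0^\infty s^{1/2}g(t-s)\,ds, \tag{2}$$
with $c_0=3/(4\sqrt\pi)$. The operator $D$ acts in the sense of distributions on continuous functions that are periodic or constant on a left half-line. Formula (2) applies wherever $f$ is locally smooth. The following properties are standard [14] or follow directly from (2).

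**(D1)** $D$ is causal, annihilates constants, and satisfies $D[f(\cdot/T)]=T^{-3/2}(Df)(\cdot/T)$. Moreover $\|Df\|_\infty\le C(\|\dot f\|_\infty+\|\ddot f\|_\infty)$. If $f$ has compact support, then $Df$ is smooth to the right of the support and is $O(t^{-5/2})$.

**(D2)** $I$ inverts $D$ on functions vanishing on a left half-line. For bounded $g$ of this kind, $Ig\in C^1$. In particular $I1_{(0,\infty)}=c_1t_+^{3/2}$ with $c_1>0$. If $g$ has compact support, then $Ig=\frac2{\sqrt\pi}(\int g)\,t^{1/2}+O(t^{-1/2})$ as $t\to\infty$, and this expansion may be differentiated.

**(D3)** On periodic functions, $D$ is the Fourier multiplier $(i\omega)^{3/2}$. Let $D^{-1}$ be the inverse multiplier, with the mean discarded. It maps bounded functions into $C^1$. It maps uniformly bounded, weakly null sequences of a fixed period to sequences tending to zero in $C^1$. Indeed, $(i\omega)^{-1/2}$ is periodic convolution with an integrable kernel.

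**(D4)** For bounded Lipschitz $f,g$ with bounded $Df,Dg$,
$$D(fg)=fDg+gDf+c_0\int_0^\infty\frac{[f(t-s)-f(t)][g(t-s)-g(t)]}{s^{5/2}}\,ds .$$

**(D5)** If $G$ is smooth and convex, then $D[G(f)]\ge G'(f)Df$ wherever $f$ is locally smooth. This is the one-sided analogue of the inequality in [15].

### B. Algebraic graph theory definitions and properties

Communication graphs are simple, undirected and connected, with $N\ge2$ vertices and unweighted Laplacian $L$. The effective resistances are $R_{ij}=L^+_{ii}+L^+_{jj}-2L^+_{ij}$, where $L^+$ is the pseudoinverse. Hence
$$LRv=-2v\qquad\text{if }1_N^Tv=0. \tag{3}$$
As square boxes exhaust $\mathbb Z^2$, the resistance between two fixed points converges to a limit satisfying
$$R^\infty_{ij}=\pi^{-1}\log(1+|i-j|)+O(1) \tag{4}$$
uniformly in $i,j$; see [16, Ch. 9] and [17, Th. 4.4.4].

Weighted trees serve as an intermediate tool. In a tree with root $o$, each vertex $k\ne o$ is joined to its parent $k^-$ by a resistance $r_k>0$. A *motion* assigns to each vertex a *mass* $v_k(t)$, of either sign, and a bounded *potential* $w_k(t)$. The total mass must be constant, and
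$$w_k=w_{k^-}-r_kDF_k,\qquad k\ne o. \tag{5}$$
Here the *branch mass* $F_k$ is the total mass of $k$ and its descendants. For unit resistances, (5) gives $Lw=-Dv$.

A motion is determined by its total mass, branch masses and root potential. Adding one bounded function to all potentials gives another motion. Time and mass can be rescaled if the resistances are rescaled accordingly.

A *cycle* is a $2$-periodic motion with total mass zero, masses not all identically zero, and potentials of zero mean.

## III. Sustained Oscillations for Networked Fractional Integrators

Fix $0<\varepsilon\le1/4$. The objective of this section is a cycle in which every $w_k$ stays within $2\varepsilon$ of $\operatorname{sign}v_k$.

The first lemma constructs a chain in which a disturbance of order $\varepsilon$ triggers a long relay pulse of full size.

**Lemma 1.** *Let $0\le m<1$. There exist an integer $n$, times $0<s_*<t_*<\bar t$, constants $A_1,\dots,A_n>0$, and functions $p_0,\dots,p_n$ with $|p_k|\le1+\varepsilon/4$, such that the following holds for*
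$$\nu_k=A_k+I(p_{k-1}-p_k),\qquad Y=I(p_n-m).$$

*(a) Each $p_k$ equals $m$ outside $(-1,\bar t+1)$, is affine on $[-1,0]$ and on $[\bar t,\bar t+1]$, and is at least $1$ at $0$ and at $\bar t$.*

*(b) On $(0,\bar t)$, $p_0\ge1$, and $p_k\operatorname{sgn}\nu_k\ge1$ where $\nu_k\ne0$. Outside $(0,\bar t)$, $\nu_k>0$.*

*(c) $\int(p_{k-1}-p_k)>0$ for $1\le k\le n$, and $\int(p_n-m)>0$.*

*(d) $p_n=-1$ on $(s_*,t_*)$, $Y\ge0$ on $(-\infty,s_*]$, and $Y(s_*)>0>Y(t_*)$.*

**Proof of Lemma 1:** Put $\varepsilon'=\varepsilon/4$, $\alpha=1/100$, $s_1=1$, $\tau_1=\varepsilon'^2/4$, and
$$s_{k+1}=s_k+\alpha\tau_k,\qquad \tau_{k+1}=(1+4\alpha)\tau_k .$$
Since $s_k=1+(\tau_k-\tau_1)/4$, there is $n$ with $s_n+1\le0.3\,\tau_n$. Set
$$s_*=s_n,\quad t_*=s_n+\tau_n,\quad A_1=c_1\varepsilon',\quad A_{k+1}=2c_1(\alpha\tau_k)^{3/2},\quad \gamma_k=1+\varepsilon'(1-k/n).$$

Let all $p_k$ equal $m$ until time $-1$ and rise linearly to $1$ at time $0$. Let $p_0=1$ on $(0,t_*)$ and $p_0=\gamma_0$ afterwards. For $k=1,\dots,n$ in turn, set $p_k=1+\varepsilon'$ on $(0,1)$ and solve
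$$p_k\in\operatorname{sign}\nu_k\ \text{ on }(1,t_*),\qquad p_k\in\gamma_k\operatorname{sign}\nu_k\ \text{ on }(t_*,\infty).$$
To obtain a solution, replace the sign by saturations of increasing slope and solve the resulting Lipschitz Volterra equations. Along a subsequence, $p_k$ converges weak-$*$ and $\nu_k$ converges locally uniformly. The limit satisfies the inclusion.

We claim that, for $k\ge1$,
$$p_k=1\ \text{ on }(1,s_k),\qquad p_k=-1\ \text{ on }(s_k,s_k+\tau_k). \tag{6}$$
All $\nu_k$ are positive before time $1$. Since $p_0-p_1\le2$ on $(1,t_*)$,
$$\nu_1(1+r)\le c_1\big[\varepsilon'-\varepsilon'(1+r)^{3/2}+3r^{3/2}\big]\le c_1\big[-\tfrac32\varepsilon' r+3r^{3/2}\big]<0$$
for $0<r<\tau_1$. This gives (6) for $k=1$.

Assume (6) for some $k<n$. Up to its first zero, $\nu_{k+1}=A_{k+1}-2c_1(t-s_k)_+^{3/2}$, and that zero is $s_{k+1}$. Afterwards $p_k-p_{k+1}\le0$ until $s_k+\tau_k$, and $p_k-p_{k+1}\le2$ until $t_*$. Thus, for $\alpha<r\le1+5\alpha$,
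$$\nu_{k+1}(s_k+r\tau_k)\le-2c_1\tau_k^{3/2}\big[r^{3/2}-(r-\alpha)^{3/2}-\alpha^{3/2}-(r-1)_+^{3/2}\big].$$
For $r\le1$ the bracket is positive by strict superadditivity. For $r\ge1$ it is at least
$$\tfrac32\alpha\sqrt{1-\alpha}-\alpha^{3/2}-(5\alpha)^{3/2}>0.0149-0.0122>0.$$
This proves (6).

Now $0\le p_n-m\le2$ on $(-1,s_*)$ and $p_n-m\le-1$ on $(s_*,t_*)$. Hence
$$Y(t_*)\le c_1\tau_n^{3/2}\big[2(1.3^{3/2}-1)-1\big]<0,$$
and (d) follows.

If $p_{k-1}=\gamma_{k-1}$ eventually, then $p_{k-1}-p_k\ge\varepsilon'/n$ eventually, so $\nu_k\to+\infty$. By induction there is $t'>t_*$ after which $p_k=\gamma_k$ and $\nu_k>0$ for all $k$. Choose $\bar t>2t'$. Modify each $p_k$ so that it falls linearly to $m$ on $[\bar t,\bar t+1]$ and stays there. For $t\ge\bar t$,
$$\tfrac{\sqrt\pi}2\,\nu_k(t)\ge-3t'\sqrt t+\frac{\varepsilon'}n\Big(\frac{\bar t}2-t'\Big)\sqrt{t/2}.$$
For large $\bar t$ this is positive and (c) holds. Properties (a) and (b) then hold by construction. $\square$

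The overshoot $Y(t_*)<0$ makes it possible to empty a vertex for a short time and to lower its potential while it is empty. The result is a finite maneuver in which every vertex with positive mass has potential at least $m$, although the mean potential of the root is below $m$.

**Lemma 2.** *Let $0\le m<1$. There exist a weighted rooted tree and a motion of total mass $1$, with masses $f_k$ and potentials $q_k$, such that:*

*(a) the branch masses $F_k$, $k\ne o$, vanish outside $(0,1)$, and $q_o=m+h$, where $h$ is smooth, supported in $(0,1)$, and $\int h<0$;*

*(b) $|q_k|\le1+\varepsilon/2$ everywhere, $q_k\ge m$ where $f_k>0$, and $q_k\le-1+\varepsilon/2$ where $f_k<0$;*

*(c) each $d_k=(1-\varepsilon/2-q_k)_+1_{\{f_k>0\}}$ has a continuous representative.*

**Proof of Lemma 2:** The objects of Lemma 1 are used throughout.

*Step 1: the mass of the root.* The function $Y$ is smooth on $(s_*,t_*)$. Choose a regular value $-\mu\in(Y(t_*),0)$, and let $t_1$ be the first time it is attained. There is $t_2\in(t_1,t_*)$ with $Y<-\mu$ on $(t_1,t_2]$.

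Let $G$ be smooth and convex, zero exactly on $(-\infty,-\mu]$, with $G'=1$ on $[0,\infty)$. Put $u_0=G(Y)$ for $t\le t_2$ and $u_0=0$ afterwards, and let $e_0=D(u_0-Y)$.

The function $e_0$ is smooth on $(-\infty,t_*)$ and vanishes up to $s_*$. By (D5),
$$e_0\ge(1-G'(Y))(1+m)\ge0\qquad\text{on }(s_*,t_2].$$
After $t_1$, formula (2) gives $Du_0\ge0$ and $Du_0=O(t^{-3/2})$. Hence $e_0\ge1$ on $[t_1,t_*)$, and $e_0$ is bounded and integrable.

Fix $t_3\in(t_2,t_*)$. Let $e$ be obtained from $e_0$ by cutting it off smoothly inside $(t_3,t_*)$ and adding a continuous nonnegative bump. Take the bump positive exactly on $(t_2,t_3)$, with integral larger than $\int|e_0|$. Then $e$ is continuous, nonnegative and supported in $[s_*,t_*]$.

The primitive of $e-e_0$ vanishes up to $t_2$ and is positive afterwards. Integration by parts in (2) shows the same for $I(e-e_0)$. Therefore
$$u:=G(0)+Y+Ie=u_0+I(e-e_0)$$
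vanishes on $[t_1,t_2]$ and is positive elsewhere.

*Step 2: a preliminary motion.* Choose $\lambda>0$ with $\lambda(1+\|e\|_\infty)\le\varepsilon/4$. Choose a smooth $h_0$, supported in $(s_*,t_*)$ and negative only inside $(t_1,t_2)$, such that
$$-\lambda/2\le h_0\le1-m,\qquad h_0=1-m\ \text{ near }t_1\text{ and }t_2,\qquad \int h_0<0.$$

The root has two children. One is a leaf $B$, with $r_B=1$. The other starts a path $n,n-1,\dots,0$, with $r_n=1/\lambda$. For a large constant $M$, set $q_o=m+h_0$ and
$$F_B=M-\lambda I(h_0+e),\qquad F_n=M-\lambda I(p_n-m-h_0),\qquad F_{k-1}=F_k-\nu_k/r_{k-1}.$$
With total mass $2M+\lambda G(0)$, the root has mass $\lambda u$, and vertex $k\ge1$ has mass $\nu_k/r_{k-1}$.

By (5), the potential of $B$ is the continuous function
$$p_B:=m+(1+\lambda)h_0+\lambda e\in[m,1+\varepsilon/4].$$
Also $q_n=p_n$ and $q_{k-1}-p_{k-1}=q_k-p_k-r_{k-1}DF_k$. Given $\eta>0$, choose $r_{n-1},\dots,r_0$ successively so small that
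$$|q_k-p_k|\le\eta\,1_{[-1,\bar t+1]}.$$
These choices do not depend on $M$.

*Step 3: compact support.* Each branch mass has the form $F_k=M-\text{const}-Ig_k$, where $g_k$ has compact support and positive integral. Along the path, $\int g_{k-1}>\int g_k$. By (D2), for large $M$ each $F_k$ has a single zero $\zeta_k$, of order $M^2$, and $\zeta_k-\zeta_{k-1}\to\infty$.

Let $\chi$ be smooth and nondecreasing, zero exactly on $(-\infty,1]$, and equal to $1$ on $[2,\infty)$. For $S>\max_k\zeta_k$, replace each $F_k$ by
$$\chi(3+t/S)\,\chi(\zeta_k-t)\,F_k(t),$$
keeping the total mass and the root potential.

The mass of a vertex $k\ne o$ now vanishes outside $(-2S,\zeta_k-1)$. It is positive inside this interval, except that on $(0,\bar t)$ the vertices $1,\dots,n$ keep their masses $\nu_k/r_{k-1}$.

The root mass is at least $\lambda u$ before $-S$, and equals $\lambda u$ from then until $\min(\zeta_B,\zeta_n)-2$. Later, one of its branches holds $O(1/M)$ and the other at most $M+O(1)$. So the root mass is still positive outside $[t_1,t_2]$.

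By (D1), the first cutoff changes $DF_k$ by a smooth function of size $O(MS^{-3/2})$. The second cutoff subtracts from $F_k$ a smooth function that vanishes before $\zeta_k-2$ and whose first two derivatives are $O(1/M)$. It therefore changes $DF_k$ by $O(1/M)$, and only after $\zeta_k-2$.

Consequently, for $k\neq o$, we have $|q_k-p_k|\le\eta+C/M+CMS^{-3/2}$ on $\mathbb R$, and
$$|q_k-p_k|\le\eta\,1_{[-1,\bar t+1]}+\frac CM\,1_{[\zeta_k-2,\zeta_k-1]}+CMS^{-3/2}\quad\text{on }[-2S,\zeta_k-1], \tag{7}$$
with $C$ independent of $M$ and $S$.

*Step 4: two common corrections.* Take $\eta$ small, then $M$ large, then $S$ large. The bounds (7) are then dominated on their intervals by one smooth, compactly supported $h_1\ge0$ of arbitrarily small supremum and integral.

Let $h_2$ be smooth, with $0\le h_2\le1-m$. Take it equal to $1-m$ near $-2S$ and near each $\zeta_k-1$, and supported in very small neighborhoods of these points. Add $h_1+h_2$ to all potentials. With $h=h_0+h_1+h_2$, we obtain $\int h<0$ and (b).

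For (c), note that $d_k$ vanishes near $[0,\bar t]$ for vertices of the path, whose potentials are continuous elsewhere. The potentials of $B$ and $o$ are continuous everywhere. The remaining boundary points of the sets $\{f_k>0\}$ are $-2S$ and $\zeta_k-1$, or $t_1$ and $t_2$ for the root. Near these points $d_k=0$, by the choice of $h_2$ and $h_0$. Rescaling time and mass gives (a). $\square$

The maneuver gains only a small amount of potential. The next lemma shows that the gain can be accumulated over successively faster time scales.

**Lemma 3.** *Some weighted tree has a cycle with $|w_k|\le1+\varepsilon$ everywhere and $w_k\operatorname{sgn}v_k\ge1-2\varepsilon$ wherever $v_k\ne0$.*

**Proof of Lemma 3:** Put $\rho=\varepsilon/20$. The *deficit* of a vertex with mass $v$ and potential $w$ is
$$\delta=(1-\varepsilon-w\operatorname{sgn}v)_+\,1_{\{v\ne0\}}.$$
Call the vertex *tame* if $\|w\|_\infty<1+\varepsilon$ and $\|\delta-\hat\delta\|_\infty<\rho$ for some continuous $2$-periodic $\hat\delta$ that vanishes on $\{v=0\}$. Let $\Delta$ be the infimum of $\max_k\|\delta_k\|_\infty$ over all cycles, on all trees, whose vertices are all tame. It suffices to prove $\Delta<\varepsilon$.

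*Step 1: an initial cycle.* Let $\beta(t+1)=-\beta(t)$. On $(0,1)$, take $\beta$ continuous with values in $[0,1]$, equal to $1$ near the endpoints and zero outside small neighborhoods of them. Put $z=D^{-1}\beta$ and
$$v=\mu\sin\pi t-z(t)+z(0)\cos\pi t,\qquad w=-Dv .$$
Then $v(0)=v(1)=0$. Fix a small $\mu>0$. By (D3), sufficiently small neighborhoods give $v>0$ on $(0,1)$ and $w=\beta+O(\mu)$.

The pairs $(v,w)$ and $(-v,-w)$, joined by resistance $2$, form a tame cycle with deficit at most $1-\varepsilon+O(\mu)$. Hence $\Delta\le1-\varepsilon$.

*Step 2: constants.* Suppose that $\Delta\ge\varepsilon$, and apply Lemma 2 with $m=1-\varepsilon-\Delta$. Put $H=-\int h$ and $\phi_k=q_k-q_o$. By (D1), $\phi_k(s)$ vanishes for $s\le0$, is continuous for $s>1$, and satisfies $|\phi_k(s)|\le C_0s^{-5/2}$. Choose $0<\kappa\le\rho$ so small that
$$P:=H/(2\kappa)\ge2,\qquad 3C_0P^{-5/2}\le\kappa/8. \tag{8}$$

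Only now choose a tame cycle with deficits at most $\Delta+\kappa/2$. Each of its vertices will be treated separately, without changing any old potential or any old branch mass.

Consider a vertex $(v,w)$. If $\hat\delta<\Delta-2\rho$ everywhere, then $\delta\le\Delta-\rho$ and the vertex is left alone. Otherwise, let $O=\{\hat\delta>\Delta-4\rho\}$. Choose a continuous $2$-periodic $g$ supported in $O$, with $0\le g\le\kappa$ and $g=\kappa$ on $\{\hat\delta\ge\Delta-2\rho\}$.

On $O$, $|v|$ is bounded away from zero, $\varsigma=\operatorname{sgn}v$ is locally constant, and $\delta>0$. Thus
$$\varsigma w=m+\Delta-\delta,\qquad \kappa/2\le\Delta-\delta+g\le6\rho\qquad\text{on }O, \tag{9}$$
whereas $\delta\le\Delta-3\rho$ off $O$.

*Step 3: scheduling the maneuvers.* Attach $n$ copies of the tree of Lemma 2 to the vertex, joining their roots to it by unit resistances. Multiply the resistances inside each copy by $nT^{3/2}$. The integer $n$ will be large and then $T$ small. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $T\to0$ with $n$ fixed, uniformly in time.

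Define the starting rate
$$\omega(t)=\frac{n\,g(t)}{HT|v(t)|^{2/3}},$$
extended by zero off $O$. Restrict $T$ to values for which $\int_0^2\omega$ is a multiple of $n$. For $\ell\in\mathbb Z$, let $t_\ell$ be the least $t$ with $\int_0^t\omega=\ell$, and put
$$T_\ell=T|v(t_\ell)|^{2/3},\qquad s_\ell(t)=(t-t_\ell)/T_\ell .$$
Maneuver $\ell$ is performed by copy $j\equiv\ell\pmod n$ in the window $[t_\ell,t_\ell+T_\ell]$. The schedule is $2$-periodic.

Choose $\vartheta>0$ so that $|v|$ changes by a factor at most $3/2$ within distance $\vartheta$ of any point of $\operatorname{supp}g$. If $i\ge1$ and $t_{\ell+in}\le t\le t_\ell+\vartheta$, then $in\le\int_{t_\ell}^t\omega\le2n\kappa s_\ell(t)/H$, that is,
$$s_\ell(t)\ge iP. \tag{10}$$
For small $T$, the windows of one copy are therefore disjoint, and they lie in $O$.

Put $h^j=\sum_{\ell\equiv j}\varsigma(t_\ell)h(s_\ell)$ and $\bar h=\frac1n\sum_jh^j$. We claim that
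$$\|\bar h+\varsigma g\|_\infty\le\|\dot h\|_{L^1}/n+o(1),\qquad h^j\to-\varsigma g\ \text{ weakly}. \tag{11}$$

For the first statement, only boundedly many $t_\ell$ lie within $O(T)$ of a given $t$. On that range, $T_\ell/T$ and $T\omega$ are constant up to $o(1)$. The counting function of the $t_\ell$ is $\lfloor\int_0^s\omega\rfloor$. Integration by parts therefore replaces $\sum_\ell h(s_\ell(t))$ by
$$\omega(t)\,T|v(t)|^{2/3}\int h=-ng(t),$$
with error at most $\|\dot h\|_{L^1}+o(1)$.

For the second, the integral of $h^j$ over a period against a smooth periodic $\varphi$ is $-H\sum_{\ell\equiv j}T_\ell\,\varsigma(t_\ell)\varphi(t_\ell)+o(1)$. The counting function of these $t_\ell$ differs from $\frac1n\int_0^s\omega$ by a bounded amount. Hence the limit is $-\int\varsigma g\varphi$.

*Step 4: the new motion.* Let $\chi$ be a smooth periodic cutoff, supported in $O$ and equal to $1$ near $\operatorname{supp}g$. Give copy $j$ the total mass
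$$V_j=v/n-\chi\,D^{-1}(h^j-\bar h).$$
These masses add up to $v$, so the old vertex becomes massless and has zero deficit. By (11), (D3) and (D4),
$$V_j\to v/n\ \text{ in }C^1,\qquad -DV_j=-Dv/n+h^j-\bar h+o(1).$$
In particular, $\operatorname{sgn}V_j=\operatorname{sgn}v$ everywhere for small $T$.

Inside copy $j$, prescribe the branch masses $V_j\sum_{\ell\equiv j}F_k(s_\ell)$. Vertex $k$ of that copy then has mass $V_jf_k(s_\ell)$, where $\ell$ is its most recently started maneuver.

Write $\approx$ for equality up to a uniform error that can be made arbitrarily small by taking $n$ large and then $T$ small. Apply (D4) to the new branch masses. Its integral term is $O(T^{-1/2})$, and it is multiplied by a resistance of order $T^{3/2}$. Hence (5) and (11) give the potentials
$$w_{jk}\approx w+\varsigma g+h^j+\sum_{\ell\equiv j}\frac{nV_j(t)}{|v(t_\ell)|}\,\phi_k(s_\ell). \tag{12}$$

Terms started more than any fixed positive time ago add up to $O(T^{3/2})$. Indeed, there are $O(1/T)$ of them per period, and each is $O(T^{5/2}(t-t_\ell)^{-5/2})$. In particular,
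$$w_{jk}\approx w\qquad\text{off }O. \tag{13}$$

On $O$, the most recent term in (12) is $\varsigma\phi_k(s_\ell)+o(1)$. Let $E$ be the sum of the others. By (8) and (10), for small $T$,
$$|E|\le2C_0\sum_{i\ge1}(iP)^{-5/2}+o(1)\le\kappa/8 .$$
Moreover, $E$ is continuous on each window of the copy. Using (9), we obtain
$$\varsigma w_{jk}\approx q_k(s_\ell)+X,\qquad X:=\Delta-\delta+g+\varsigma E\in[3\kappa/8,\,7\rho]\qquad\text{on }O. \tag{14}$$

*Step 5: the deficit decreases.* Since $7\rho<\varepsilon/2$, relations (13), (14) and Lemma 2(b) give $\|w_{jk}\|_\infty<1+\varepsilon$. They also show that on $O$ the new deficits satisfy
$$\delta_{jk}\approx\big(d_k(s_\ell)-\varepsilon/2-X\big)_+\le\Delta-3\kappa/8, \tag{15}$$
because $d_k\le1-\varepsilon/2-m=\Delta+\varepsilon/2$. Off $O$, only the roots of the copies carry mass, and their deficits are $\approx\delta\le\Delta-3\rho$.

It remains to check tameness. For the root of copy $j$, use the approximant $(\hat\delta-g-\varsigma h^j)_+$. For another vertex, use the middle expression of (15) on each window, with $X$ replaced by $X+\delta-\hat\delta$. The latter function is continuous on the window and at least $-\rho$. So the approximant vanishes where $f_k(s_\ell)=0$, including the ends of the window, and extends continuously by zero. In both cases the approximation error is at most $\|\delta-\hat\delta\|_\infty$ plus an arbitrarily small amount, and so is less than $\rho$.

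Treating all old vertices in this way gives a tame cycle with $\max_k\|\delta_k\|_\infty<\Delta$. This contradicts the definition of $\Delta$. $\square$

The first main result carries these cycles over to ordinary communication graphs.

**Theorem 1.** *For each $0<\varepsilon\le1/4$ there exist an unweighted tree $\mathcal T_\varepsilon$ of maximum degree at most three and an integer $n_\varepsilon$ with the following property. Let $\mathbf G_\varepsilon$ consist of*

- *the connected graphs containing a copy of $\mathcal T_\varepsilon$ all of whose edges are bridges, and*
- *the grids $\{1,\dots,n\}^d$ with $d\ge2$ and $n\ge n_\varepsilon$.*

*On every graph in $\mathbf G_\varepsilon$ there exist $2$-periodic functions $y\in C^1$ and $\sigma\in\operatorname{Sign}(Ly)$ such that*
$$Ly\not\equiv0,\qquad \|Dy+\sigma\|_\infty\le3\varepsilon .$$

**Proof of Theorem 1:** It suffices to find periodic $v\not\equiv0$ and $w$ such that $1_N^Tv=0$, $w$ has zero mean, $Lw=-Dv$, and each $w_i$ is within $3\varepsilon$ of $\operatorname{sign}v_i$. One then takes $y=-D^{-1}w+y^0$, where $Ly^0$ is the mean of $v$. In both cases we start from the cycle of Lemma 3.

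*Trees.* Reduce all degrees to at most three by inserting massless vertices joined by very small resistances. Then perturb all resistances to rational values. By (5), this can be done while changing the potentials by less than $\varepsilon$.

Multiply the resistances by a common denominator, and divide the masses by it. Subdivide each edge into unit edges with massless vertices, along which the potential interpolates linearly. This defines $\mathcal T_\varepsilon$.

If its edges are bridges of a larger graph, deleting them leaves one component for each vertex of $\mathcal T_\varepsilon$. Give the additional vertices of that component zero mass and the same potential.

*Grids.* Choose positive heights $\beta_k$ with $\beta_{k^-}-\beta_k=r_k$, and let $k\wedge l$ be the last common ancestor of $k$ and $l$. Since the total mass vanishes, (5) reads
$$w_k=w_o+\sum_l\beta_{k\wedge l}\,Dv_l. \tag{16}$$

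For a large $K$, place segments $S_k$ of $\lceil K^{\beta_k}\rceil$ lattice points on one line of $\mathbb Z^2$, recursively as follows. The block of $k$ consists of $S_k$ followed by the blocks of its children, separated by gaps of length $\lceil K^{\beta_k}\rceil$.

That block has length $O(K^{\beta_k})$. For $k\ne l$, all distances between $S_k$ and $S_l$ are therefore comparable to $K^{\beta_{k\wedge l}}$. The average of $\log(1+|i-j|)$ over $j\in S_k$ is $\beta_k\log K+O(1)$ for every $i\in S_k$. By (4), in every sufficiently large square grid centered on these segments,
$$\frac1{|S_l|}\sum_{j\in S_l}R_{ij}=\frac{\beta_{k\wedge l}}\pi\log K+O(1),\qquad i\in S_k, \tag{17}$$
with $O(1)$ independent of $K$.

Set $\tilde v_i=2\pi v_k/(|S_k|\log K)$ on $S_k$ and $\tilde v_i=0$ elsewhere. Let $\tilde w=w_o1_N+\frac12R\,D\tilde v$. By (3), $L\tilde w=-D\tilde v$. By (16) and (17), $\tilde w_i=w_k+O(1/\log K)$ on $S_k$.

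Off the segments, $\tilde w$ is harmonic, so the maximum principle bounds its modulus by $1+\varepsilon+O(1/\log K)$. A large $K$ settles $d=2$. For $d>2$, extend $y$ constantly in the other directions. $\square$

## IV. Exact Tuning for Networked Heat Processes with Perturbations

Following [1], let the vector $Q(x,t)\in\mathbb R^N$ of agent states obey
$$Q_t=\theta Q_{xx},\qquad Q_x(0,t)=0,\qquad Q_x(1,t)=U(t)+\Psi(t), \tag{18}$$
where $0<x<1$ and $\theta>0$. With $y=Q(1,\cdot)$ and $v=Ly$, the protocol is
$$\dot U=-a\sigma-b\xi-W_1v-W_2\dot v-W_3\dot y,\qquad \sigma\in\operatorname{Sign}v,\quad\xi\in\operatorname{Sign}\dot v,\qquad U(0)=0. \tag{19}$$
All five gains are nonnegative.

**Assumption 1.** *The disturbance is Lipschitz, with $\|\dot\Psi\|_\infty\le\Pi$ for a given $\Pi>0$.*

A solution is understood to satisfy $Q\in C([0,\infty);H^2)$. Its derivative $Z=Q_t$ belongs to $C([0,\infty);L^2)\cap L^2_{\rm loc}([0,\infty);H^1)$ and solves the heat equation weakly, with $Z_x(0,t)=0$ and $Z_x(1,t)=\dot U+\dot\Psi$. A solution *synchronizes* if $Q_i(x,t)-Q_j(x,t)\to0$ for all $i,j,x$.

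**Theorem 2.** *Consider (18)–(19) under Assumption 1.*

*(i) Let $b<\Pi$, and let $0<\varepsilon\le1/4$ satisfy $3a\varepsilon<\Pi-b$. On every graph in $\mathbf G_\varepsilon$, and for all $\theta,W_1,W_2,W_3$, there exist an admissible disturbance and a solution with $Q$ periodic in time and $LQ\not\equiv0$.*

*(ii) If $a<b+\Pi$, the same conclusion holds on every graph, with $Q$ constant.*

*(iii) If $W_1,W_2,W_3>0$, then all solutions synchronize, for all connected undirected graphs and all admissible disturbances, if and only if*
$$b\ge\Pi\qquad\text{and}\qquad a\ge b+\Pi. \tag{20}$$

**Proof of Theorem 2:** For (ii), take $Q$ constant in space and time, with $v=LQ$ small and nonzero. Set $\sigma=\operatorname{sgn}v$ and choose $\xi\in[-1,1]^N$ with $b\xi=-\min(a,b)\sigma$. Then
$$\Psi(t)=-U(t)=\big[(a-b)_+\sigma+W_1v\big]t$$
gives a solution. It is admissible for small $v$, because $(a-b)_+<\Pi$.

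For (i), the case $a=0$ follows from (ii), so let $a>0$. Denote by $y^*,\sigma^*$ the functions of Theorem 1, and by $\hat y_n$ the Fourier coefficients of $y^*$. For large $\lambda$, define
$$Q(x,t)=a\sqrt\theta\,\lambda^{-3/2}\sum_{n\in\mathbb Z}\hat y_n\frac{\cosh\mu_nx}{\cosh\mu_n}\,e^{in\pi\lambda t},\qquad \mu_n=\sqrt{in\pi\lambda/\theta}.$$
This is the periodic solution of the heat equation with $Q_x(0,t)=0$ and boundary value $y(t)=a\sqrt\theta\,\lambda^{-3/2}y^*(\lambda t)$. In particular, $LQ\not\equiv0$.

Since $\sum_{n\ne0}|1-\tanh\mu_n|\to0$ as $\lambda\to\infty$,
$$Q_{xt}(1,t)=a\sum_n(in\pi)^{3/2}\,\hat y_n\tanh\mu_n\,e^{in\pi\lambda t}=a(Dy^*)(\lambda t)+o(1)$$
uniformly. Thus $Z$ solves a Neumann problem with bounded data and has the required regularity. Also $y,\dot y,v,\dot v$ tend to zero uniformly.

Take $\sigma(t)=\sigma^*(\lambda t)$ and $\xi=\operatorname{sgn}\dot v$. Define $U$ by (19), and set $\Psi=Q_x(1,\cdot)-U$. Then (18) holds, and for large $\lambda$,
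$$\|\dot\Psi\|_\infty\le a\|Dy^*+\sigma^*\|_\infty+b+o(1)\le3a\varepsilon+b+o(1)<\Pi .$$

In (iii), necessity follows from (i) and (ii). For sufficiency we use the functionals of [1], with a small change that covers equality in (20):
$$V=\theta a\|v\|_1+\frac{\theta W_1}2|v|^2+\frac12\int_0^1Z^TLZ\,dx,$$
$$\bar V=\int_0^1v^TZ\,dx+\frac\theta2\big(W_2|v|^2+W_3\,y^TLy\big).$$
The energy identity for $Z$ and conditions (20) give
$$\dot V\le-\theta\int_0^1Z_x^TLZ_x\,dx-\theta W_3\,\dot y^TL\dot y,\qquad \dot{\bar V}\le\int_0^1\dot y^TLZ\,dx-\theta W_1|v|^2 .$$

Moreover,
$$\int_0^1 Z^TLZ\,dx\le2\dot y^TL\dot y+2\int_0^1 Z_x^TLZ_x\,dx.$$
By the bound on $\dot V$, both $\int_0^1 Z^TLZ\,dx$ and $\int_0^1\dot y^TLZ\,dx$ are therefore integrable in time. Since $V$ is bounded, so is $\bar V$. The bound on $\dot{\bar V}$ then makes $|v|^2$ integrable.

It follows that $\liminf V=0$, and $V\to0$ by monotonicity. Hence $LQ(1,t)\to0$ and $LQ_{xx}=LZ/\theta\to0$ in $L^2$. Together with $Q_x(0,t)=0$, this gives $LQ\to0$ uniformly in $x$. $\square$

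Schwenk [18] proved that the proportion of unlabelled trees on $N$ vertices containing any prescribed subtree tends to one as $N\to\infty$. Every edge of a tree is a bridge. Theorem 2(i) therefore shows that each fixed tuning with $b<\Pi$ fails on almost all trees, as well as on all sufficiently large square grids.

**Remark 1.** In [1], $\Psi$ is of class $C^2$, the states are of class $H^4$, and solutions are assumed unique. The solutions in Theorem 2(i) are not shown to meet these additional requirements. Thus the necessity of $b\ge\Pi$ for ideal relays and $C^2$ disturbances is not proved here.

Smoothness gives no protection, however, against any relay imperfection of the following kind. Suppose that each relay may return any value in $[-1,1]$ when its argument lies in $[-\eta,\eta]$. Mollify $Q,U,\Psi,\sigma,\xi$ in time, over intervals on which $v$ and $\dot v$ vary by less than $\eta$. Then move a constant from $U$ to $\Psi$ to restore $U(0)=0$.

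The linear equations and the bound on $\dot\Psi$ are preserved, and the relay outputs are exact outside the band. For every $\eta>0$, this gives a $C^\infty$ periodic solution with a $C^\infty$ disturbance. The graph is the same for all $\eta$, and the disagreement amplitude does not tend to zero with $\eta$.

The last result shows that the graphs in Theorem 2(i) must grow as $a\to\infty$.

**Theorem 3.** *Fix a graph, $\theta$, $W_2\ge0$ and $W_3>0$. There is a constant $C_*$, depending only on these data, such that if $a>b+C_*\Pi$, then every solution of (18)–(19) under Assumption 1 with $Q$ periodic in time satisfies $LQ\equiv0$.*

**Proof of Theorem 3:** The proof is given in the Appendix.

## V. Conclusion

For Lipschitz disturbances and positive linear gains, the topology-independent tunings of the twisting protocol of [1] are exactly those with $b\ge\Pi$ and $a\ge b+\Pi$. Diffusion and a large gain $a$ exclude periodic disagreement on each fixed graph, but they cannot do so uniformly over grids or over trees of degree three. Within this protocol and disturbance class, the derivative relay is indispensable when the topology is unknown.

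The construction gives no useful estimate of the critical network size, and it does not show that the oscillations attract other solutions. These questions remain open, as do the case of path graphs and that of ideal relays with $C^2$ disturbances.

## Appendix: Proof of Theorem 3

Integrals without limits are taken over one period. Constants do not depend on the period. For periodic $f$, put
$$S_f(t)^2=\int_{\mathbb R}\frac{|f(t)-f(s)|^2}{|t-s|^{3/2}}\,ds,\qquad \|f\|_*^2=\int\big(|f|^2+S_f^2\big).$$
By Parseval's identity, $\|\cdot\|_*^2$ has Fourier weight comparable to $(1+|\omega|)^{1/2}$.

Let $e=v/|v|$, with $e=0$ where $v=0$, and let $\varphi=|\dot v|\,e$. We first prove
$$\|\varphi\|_*\le C\|\dot v\|_* . \tag{21}$$
This is a vector counterpart of the boundedness of $f\mapsto|f|$ in $H^{5/4}$ [20].

We use the fractional Hardy inequality [19, Sec. 1.4.4], combined with the Poincaré inequality. For $f$ of zero mean on an interval $J$, it states that
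$$\int_J\frac{f(t)^2\,dt}{\operatorname{dist}(t,\partial J)^{1/2}}\le C\iint_{J\times J}\frac{|f(t)-f(s)|^2}{|t-s|^{3/2}}\,ds\,dt,$$
with an absolute constant. Let $\rho_i(t)$ be the distance from $t$ to the zeros of $v_i$, taken infinite if there are none. Applying the inequality to $\dot v_i$ on each bounded component of $\{v_i\ne0\}$ gives
$$\int_{\{v_i\neq0\}}\dot v_i^2\,\rho_i^{-1/2}\le C\|\dot v\|_*^2 \tag{22}$$
over one period.

Fix $t$ with $\dot v(t)\ne0$ and $S:=S_{\dot v}(t)<\infty$, and let $i$ maximize $|\dot v_i(t)|$. For almost every such $t$, $\rho_i(t)>0$. Set
$$r=\min\big\{\rho_i(t),\ \big(|\dot v_i(t)|/(2S)\big)^4\big\}.$$
For $|s-t|\le r$, the Cauchy–Schwarz inequality gives
$$|v(s)-v(t)-(s-t)\dot v(t)|\le S|s-t|^{5/4}\le\tfrac12|\dot v_i(t)|\,|s-t| .$$

Since $v_i$ does not change sign on this range, $|v(t)|\ge\frac12|\dot v_i(t)|\,r$. Hence $|e(t)-e(s)|\le C\min(1,|t-s|/r)$ for all $s$. Also
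$$|\varphi(t)-\varphi(s)|\le|\dot v(t)-\dot v(s)|+|\dot v(t)|\,|e(t)-e(s)|.$$
It follows that
$$S_\varphi(t)^2\le2S^2+C\dot v_i(t)^2r^{-1/2}\le CS^2+C\dot v_i(t)^2\rho_i(t)^{-1/2}.$$
Where $\dot v(t)=0$, simply $S_\varphi\le S_{\dot v}$. Integration and (22) yield (21).

For a periodic solution, the boundary condition for $Z$ reads
$$(\Lambda+W_3)\dot y+W_2\dot v+W_1v+a\sigma+b\xi=\dot\Psi, \tag{23}$$
where $\Lambda$ is the multiplier $\sqrt{i\omega/\theta}\,\tanh\sqrt{i\omega/\theta}$. Its real part is nonnegative and asymptotic to $\sqrt{|\omega|/(2\theta)}$. Thus both $\operatorname{Re}\Lambda+W_3$ and $|\Lambda+W_3|$ are comparable to $(1+|\omega|)^{1/2}$. Since $\Lambda\dot y\in L^2$, the norm $\|\dot v\|_*$ is finite.

Multiply (23) by $\dot v=L\dot y$ and integrate. The terms with $a$ and $W_1$ vanish by periodicity, and those with $b$ and $W_2$ are nonnegative. Hence
$$\|\dot v\|_*^2\le C\,\Pi\int|\dot v| . \tag{24}$$

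Next multiply (23) by $\varphi$. Since $1_N^T\varphi=0$, the vector $\dot y$ may be replaced by $L^+\dot v$. Also $|\varphi|=|\dot v|$ almost everywhere, $\varphi^T\sigma=\|\varphi\|_1$, and $\varphi^Tv\ge0$. For $a\ge b+\Pi$, relations (21) and (24) therefore give
$$(a-b-\Pi)\int|\dot v|\le C\|\dot v\|_*\|\varphi\|_*\le C'\,\Pi\int|\dot v| .$$

With $C_*=1+C'$, the condition $a>b+C_*\Pi$ forces $v$ to be constant. Multiplying (23) by this constant and integrating gives $(a-b-\Pi)\|v\|_1\le0$, so $v=0$.

Finally, $LQ$ is a periodic solution of the heat equation with zero Neumann data at $x=0$ and zero Dirichlet data at $x=1$. It therefore vanishes. $\square$
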